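# On Learning from Label Proportions of Heterogeneous Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Learning from Label Proportions* (LLP), a classifier for individuals is trained on bags of $r$ instances, each marked only with its fraction of positive labels. Bags such as precincts or hospitals are samples from different populations, and no hypothesis labels all of them correctly. This work determines how close a learner can then come to the error of the best hypothesis, when nothing is assumed about how the populations differ.

First, we show that the optimal approximation factor for proper learners is $(1+o(1))\sqrt{\pi r/2}$. It is attained by matching the proportions under the absolute loss. No learner of any kind improves on it by more than a factor $2+o(1)$, even with unlimited data. Second, with at most $M$ populations and polynomially many bags, the optimal factor is $\min(\sqrt r,M^2)$, up to constants and a squared logarithm. Third, the factor drops to $1$ for every $r\ge 2M-1$, at a cost of $\epsilon^{-\Theta(M)}$ bags for excess error $\epsilon$, while for $r=2M-2$ no number of bags suffices. The lower bounds rest on a differential equation satisfied by everything that label proportions reveal.

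## 1 Introduction

Votes are reported by precinct, and diagnoses by hospital. Two voters with the same recorded attributes may behave differently because they live in different places, and two hospitals may differ both in their patients and in how they diagnose them. A difference between two reported proportions can therefore come from the individuals or from the place. How well can individual labels be predicted from such data?

Yu, Choromanski, Kumar, Jebara and Chang [1] asked when and why LLP is possible, and proposed a model for this situation. Each bag picks one of $M$ hidden populations and draws its instances independently from it. They related the proportion error of a hypothesis to its instance error when the bags are nearly pure, or when the hypothesis reproduces the positive rate of every population. The sharp results obtained since then concern $M=1$, where the best hypothesis can be learned by debiasing [2–5].

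This work treats the general model, with arbitrary populations and an arbitrary hypothesis class of finite VC dimension. Let $\mathrm{opt}$ be the smallest instance error in the class. We ask for the least $\alpha$ such that error $\alpha\cdot\mathrm{opt}+\epsilon$ can be guaranteed.

Our first result is that *Empirical Proportion Risk Minimization* (EPRM), the framework of [1], achieves $\alpha\sim\sqrt{\pi r/2}$ with the absolute loss (Section 5). This is optimal among proper learners, including the constant (Section 6). The matching lower bound consists of two mixtures that generate exactly the same training data. A classifier has error about $\sqrt{2/(\pi r)}$ in one of them, and its negation has that error in the other. Thus label noise of order $1/\sqrt r$ can make it impossible to beat random guessing.

Second, we determine the effect of the number of populations (Section 7). Adding $M$ fitted offsets to EPRM gives a factor $O(M^2)$ with polynomially many bags. No learner with $m$ bags beats $\min(\sqrt r,M^2)$ by more than a factor $O(\ln^2(2mM))$. With many more bags, the best hypothesis can be matched as soon as $r\ge2M-1$, and this threshold cannot be lowered. In this sense, larger bags make learning easier.

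We also extend the guarantee to dependent labels (Section 8), and discuss consequences for existing algorithms and for ecological inference (Section 9). The proofs are in the appendix.

## 2 Related Works

**LLP with one population.** When all instances are *iid*, the instance error has unbiased estimates in terms of bags [2]. Li et al. [3] showed that EPRM can miss the best hypothesis, and proved optimistic rates for debiased rules. The dependence on the bag size was sharpened in [4, 5]. These results give $\alpha=1$ for $M=1$. Section 9 shows how such rules can fail with two or three populations.

**LLP with several populations.** Quadrianto et al. [6] and Scott and Zhang [7] let the positive rate vary, and require all bags to share the distribution of the attributes given the label. Ma et al. [8] require all bags to share the distribution of the label given the attributes, and leave instance-level consistency under unobserved bag-level factors open. We make neither assumption. We know of no earlier determination of the approximation factor in this generality.

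**Ecological inference.** It is classical that group averages need not determine individual associations [9, 10]; see [11] for a recent account. The qualitative obstruction is therefore not new. Our results measure how much of it remains when the sampling fluctuations inside the groups are used as well.

**Finite mixtures.** The threshold $2M-1$ is known for mixtures of binomials [12], and for general mixtures when all $r$ draws are fully observed [13, 14]. In LLP the pairing of labels with instances is lost, and the quantity we need is one that a single labeled draw per bag would identify. Hence neither direction of our threshold follows directly from those results. Our use of polynomial interpolation and Gauss quadrature follows the moment methods of Wu and Yang [15]. Fitting a few shared offsets is similar to the grouped fixed effects of [16].

**The ultrahyperbolic equation.** The equation in Section 6 is a form of the one studied by Ásgeirsson [17] and John [18]. Our two constructions on circles are instances of Ásgeirsson's mean value theorem. We verify them directly.

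## 3 The Learning Setting: Bags from Hidden Populations

A *population* is a distribution on $\mathcal X\times\{-1,1\}$. A *mixture* $\Pi$ consists of finitely many populations $P_j$ with probabilities $w_j$. To generate a bag, we draw $j$ and then draw $(x_1,y_1),\dots,(x_r,y_r)$ independently from $P_j$. The learner sees $x_1,\dots,x_r$ and the number $Y$ of positive labels. It does not see $j$. The training set consists of $m$ independent bags, all of size $r$. This is the model of [1, Section 6.2].

Let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$, and satisfy the usual measurability conditions. Define
$$\mathrm{er}_\Pi(h)=\sum_j w_jP_j(h(x)\ne y),\qquad \mathrm{opt}=\inf_{h\in\mathcal H}\mathrm{er}_\Pi(h).$$

**Definition 1.** A learner has *approximation factor* $\alpha$ on a family of mixtures if, for all $0<\epsilon,\delta<1$ and every $\Pi$ in the family, given enough bags it returns $\hat h$ satisfying
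$$\mathrm{er}_\Pi(\hat h)\le\alpha\cdot\mathrm{opt}+\epsilon$$
with probability at least $1-\delta$. It is *proper* if $\hat h\in\mathcal H$.

Learners may be randomized, and we do not restrict their running time. The letters $c,C$ denote positive universal constants, and $c_M,C_M$ denote positive constants depending only on $M$. Their values may change from line to line.

## 4 The Framework: Matching Proportions

For a hypothesis $h$ and a bag, let $H$ be the number of instances with $h(x_i)=1$. The *residual* is $\xi_h=(H-Y)/r$. EPRM with loss $L$ returns a hypothesis in $\mathcal H$ that minimizes the average of $L(\xi_h)$ over the training bags.

We use the following form of the generalization bound in [1], which builds on [19].

**Lemma 1.** Let $g_1,\dots,g_K$ be functions of $(h(x_1),\dots,h(x_r),Y)$ with values in $[-B,B]$, and let $0<\eta\le B$. Suppose that the bags are *iid* and
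$$m\ge C(B/\eta)^2\big(d\ln(2rB/\eta)+\ln(2K/\delta)\big).$$
Then, with probability at least $1-\delta$, every $g_k$ has empirical mean within $\eta$ of its expectation, simultaneously for all $h\in\mathcal H$.

Indeed, Sauer's lemma allows at most $(2emr/d)^d$ labelings of $2m$ bags. The standard symmetrization bound [20] then gives failure probability at most $4K(2emr/d)^d e^{-m\eta^2/(128B^2)}$.

## 5 Bounding the Instance Label Error for Arbitrary Populations

Let $W_r$ be a sum of $r$ independent uniform signs, and put
$$\alpha_r=\frac r{\mathbb E|W_r|}=\frac{4^{k}}{\binom{2k}{k}},\qquad k=\lfloor r/2\rfloor .$$
Standard estimates of the central binomial coefficient give $\sqrt r\le\alpha_r\le\sqrt{2r}$ and $\alpha_r\sim\sqrt{\pi r/2}$.

False positives and false negatives cancel in a proportion. The next lemma shows that independent sampling limits this cancellation.

**Lemma 2.** If a bag is drawn from a single population on which $h$ has error $\beta$, then
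$$\beta/\alpha_r\le\mathbb E|\xi_h|\le\beta .$$

Both bounds are linear in $\beta$, so they survive averaging over any mixture. This leads to the following theorem.

**Theorem 1.** Let $0<\epsilon,\delta<1$, $T=8\sqrt{\ln(e/\epsilon)}$, and $L(\xi)=\min(|\xi|,T/\sqrt r)$. For every mixture, EPRM with loss $L$ satisfies
$$\mathrm{er}_\Pi(\hat h)\le\alpha_r\cdot\mathrm{opt}+\epsilon$$
with probability at least $1-\delta$, if
$$m\ge\frac{C\ln(e/\epsilon)}{\epsilon^2}\big(d\ln(2r/\epsilon)+\ln(2/\delta)\big).$$
The same holds for $L(\xi)=|\xi|$, with $\ln(e/\epsilon)$ replaced by $r$ in the bound on $m$.

With the clipped loss, the number of bags is logarithmic in $r$ and does not depend on the number of populations.

## 6 The Factor Is Optimal

All our lower bounds use $\mathcal X=\{-1,1\}$ and the class $\mathcal H_0=\{h_+,h_-\}$, where $h_\pm(x)=\pm x$. Write $\beta(\Pi)=\mathrm{er}_\Pi(h_+)$.

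**Definition 2.** The *mirror* $\Pi^*$ of $\Pi$ is obtained by negating all labels. The mixture $\Pi$ is *ambiguous* if $(x_1,\dots,x_r,Y)$ has the same distribution under $\Pi$ and $\Pi^*$.

Every classifier $g$ satisfies $\mathrm{er}_\Pi(g)+\mathrm{er}_{\Pi^*}(g)=1$, so no output has error below $1/2$ under both mixtures. This proves the following lemma.

**Lemma 3.** Suppose that the training sets under $\Pi$ and $\Pi^*$ are within total variation distance $\Delta$. For every learner, under one of the two mixtures, the output has error at least $1/2$ with probability at least $(1-\Delta)/2$.

The question is how accurate $h_+$ can be in an ambiguous mixture.

**Theorem 2.** Let $\beta_r$ be the infimum of $\beta(\Pi)$ over ambiguous mixtures. Then
$$\beta_r=(1+o(1))\sqrt{\frac2{\pi r}}\qquad(r\to\infty).$$
Moreover, for every $r\ge2$ there is an ambiguous mixture of $r+1$ populations with $\beta(\Pi)<1/2$ and $\beta(\Pi)\le\sqrt{2/r}$.

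When $\beta(\Pi)<1/2$, both $\Pi$ and $\Pi^*$ have $\mathrm{opt}=\beta(\Pi)$. A proper learner that fails in Lemma 3 then has error $1-\beta(\Pi)$. Together with Theorem 1, this gives our main conclusion.

**Corollary 1.** The best approximation factor that proper learners can guarantee for all mixtures and all classes of finite VC dimension is $(1+o(1))\sqrt{\pi r/2}$. Every learner for $\mathcal H_0$, proper or not, has factor at least $(\frac12-o(1))\sqrt{\pi r/2}$.

We describe the idea of the proof. Suppose that $h_+$ is almost always right. Sampling noise then moves $H+Y$ by about $\sqrt r$, and hardly moves $H-Y$. Under the mirror, these roles are exchanged. To hide the difference, give each population a one-sided error rate near $|u|/\sqrt r$, where $u$ is standard normal and its sign selects the direction of the errors. This supplies the missing fluctuation of $H-Y$, at an average error of $\sqrt{2/(\pi r)}$.

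That argument matches the two distributions only approximately, which does not defeat a learner with enough bags. For exact equality, write a population as a table
$$P(x,y)=\tfrac14(1+ax+by+cxy).$$
The expectation $\Phi(a,b,c)$ of any observable statistic satisfies
$$\Phi_{ab}=(r-1-a\partial_a-b\partial_b-c\partial_c)\,\Phi_c. \tag{1}$$
Applying the adjoint operator to a smooth function supported on valid tables produces a signed measure that no statistic can detect. We choose the function so that the positive and negative parts of this measure are the two mixtures we want.

## 7 Learning with a Bounded Number of Populations

In this section, the learner knows an upper bound $M$ on the number of populations. It knows nothing else about them.

### 7.1 Learning with Polynomially Many Bags

The residuals of an accurate hypothesis form $M$ tight clusters, one for each population. To use this, let $\mu=(\mu_1,\dots,\mu_M)$ be a vector of offsets from the grid $\{-1,-1+1/r,\dots,1\}$, and define
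$$L_\mu(\xi)=M|\xi|+\min\Big(1,\;M^2r\min_j(\xi-\mu_j)^2\Big).$$
*EPRM with offsets* minimizes the empirical mean of $L_\mu(\xi_h)$ jointly over $h$ and $\mu$.

**Theorem 3.**

(a) On every mixture of at most $M$ populations, EPRM with offsets satisfies $\mathrm{er}_\Pi(\hat h)\le192M^2\,\mathrm{opt}+\epsilon$ with probability at least $1-\delta$, if
$$m\ge\frac{CM^2}{\epsilon^2}\big((d+M)\ln(2rM/\epsilon)+\ln(2/\delta)\big).$$

(b) For all $r,M,m$ and every learner for $\mathcal H_0$ that uses $m$ bags, there is a mixture of at most $M$ populations with
$$\mathrm{opt}\le3\max\Big(\frac1{\sqrt{2r}},\;\frac{25\ln^2(50mM^2)}{M^2}\Big)$$
on which the learner has error at least $1/2$ with probability at least $1/3$.

The better of Theorems 1 and 3(a) gives a factor $O(\min(\sqrt r,M^2))$. By part (b), this is optimal up to a squared logarithm. In particular, about $r^{1/4}\ln(mr)$ populations already force a factor of order $\sqrt r$.

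### 7.2 Learning the Best Hypothesis

The logarithm in Theorem 3(b) cannot be dropped, because sufficiently many bags remove the approximation factor altogether.

**Theorem 4.** Consider mixtures of at most $M$ populations.

(a) If $r\ge2M-1$, a proper learner achieves $\mathrm{er}_\Pi(\hat h)\le\mathrm{opt}+\epsilon$ with probability at least $1-\delta$, if
$$m\ge C_M\,\epsilon^{-4M}\big(d\ln(2r/\epsilon)+\ln(2/\delta)\big).$$

(b) If $r\ge2M-1$, $\epsilon\le c_M$ and $\delta\le1/4$, every learner with this guarantee for $\mathcal H_0$ needs $m\ge c_M\epsilon^{-2M}$.

(c) If $r$ is even and $2\le r\le2M-2$, or if $2\le r\le M-1$, no learner for $\mathcal H_0$ has approximation factor $1$.

Thus $2M-1$ is exactly the bag size from which on the best hypothesis can always be learned. Part (a) needs no separation between the populations and no lower bound on their probabilities. Part (b) shows that the rate $\epsilon^{-2}$ is special to one population, however large the bags are.

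## 8 Extending the Results to Dependent Labels

Suppose that only the attributes are drawn independently from the hidden population, while the labels depend on the whole bag in an arbitrary way. The bags remain *iid*. Let $\mathrm{er}(h)$ be the expected fraction of a bag that $h$ misclassifies, so that $\mathbb E|\xi_h|\le\mathrm{er}(h)$ still holds.

Let $\hat h$ be the output of EPRM with the absolute loss, and suppose that Lemma 1 holds with accuracy $\eta$. For any $h\in\mathcal H$, apply Lemma 2 with $h(x)$ in the role of the label:
$$\mathbb P(\hat h(x)\ne h(x))\le\alpha_r\,\mathbb E|\xi_{\hat h}-\xi_h|\le\alpha_r\big(2\,\mathrm{er}(h)+2\eta\big).$$
Hence EPRM has factor $2\alpha_r+1$. By Corollary 1, arbitrary dependence among the labels costs proper learners at most a factor $2+o(1)$ more than heterogeneity alone.

## 9 Applications

**Choosing the proportion loss.** The squared loss can have factor $r$. Take three populations with disjoint supports and probabilities $w/2,w/2,1-w$. On the first two, $g$ is always right and $h$ is always wrong, with only false positives on one and only false negatives on the other. On the third, the labels are balanced, $h$ is always right and $g$ is always wrong. Then $\mathbb E\xi_h^2=w$ and $\mathbb E\xi_g^2=(1-w)/r$. For $w$ slightly above $1/(r+1)$, the squared loss selects $g$, whose error is almost $r$ times that of $h$. Both residuals have mean zero, so the debiased squared loss of [3] makes the same choice.

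**Debiasing can fail without label noise.** For the zero-one loss, the estimators of [2, 5] have expectation
$$\mathrm{er}_\Pi(h)-2(r-1)\,\mathrm{Cov}_{j\sim w}\big(P_j(h(x)=1),\,P_j(y=1)\big).$$
Take two equally likely populations with disjoint supports, deterministic labels, and positive rates $\frac12\pm\frac1r$. The perfect classifier scores $-2(r-1)/r^2$. The classifier that predicts the majority label of each population has error $\frac12-\frac1r$, but scores $-\frac12$. It is preferred for every $r\ge3$. This is consistent with the collapse of such estimators on clustered bags reported in [8].

**Limits of ecological inference.** Let $x$ be a binary demographic attribute, and let $y$ be a vote. By Theorem 2, counts from any number of precincts of size $r$ can be equally consistent with $\mathbb E[xy]=\varrho$ and $\mathbb E[xy]=-\varrho$, for $\varrho$ as large as $1-(1+o(1))\sqrt{8/(\pi r)}$. This quantifies the failure cases whose study was proposed in [1]. It concerns particular mixtures and is not a general privacy guarantee.

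## 10 Conclusion

We determined the price of learning from label proportions when the bags come from different populations. For proper learners, it is asymptotically a factor $\sqrt{\pi r/2}$ in the error, and EPRM with the absolute loss attains it. With $M$ populations, the factor is at most $O(M^2)$ at polynomial cost, and it becomes $1$ at cost $\epsilon^{-\Theta(M)}$ when $r\ge2M-1$.

Some finer questions remain. The leading constant for improper learners is determined only within a factor of two. Theorem 3 leaves a logarithmic gap, and the exponent in Theorem 4 lies between $2M$ and $4M$. Theorem 4 also does not decide odd bag sizes with $M\le r\le2M-3$.

## 11 Appendix

### 11.1 Appendix of Section 5

For a single population, write $S=r\xi_h=\sum_{i=1}^re_i$. The variables $e_i=(h(x_i)-y_i)/2\in\{-1,0,1\}$ are *iid*, with $\mathbb P(e_i\ne0)=\beta$.

**Proof of Lemma 2**

The upper bound is the triangle inequality. For the lower bound, condition on exactly $k\ge1$ of the $e_i$ being nonzero. Their signs are then independent, and positive with some probability $p$.

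The function $p\mapsto\mathbb E|2\,\mathrm{Bin}(k,p)-k|$ is the Bernstein polynomial of a convex function, so it is convex. It is also symmetric about $1/2$. Its minimum is therefore $\mathbb E|W_k|$.

Since $\mathbb E[W_k\mid W_r]=(k/r)W_r$, Jensen's inequality gives $\mathbb E|W_k|\ge(k/r)\mathbb E|W_r|$. Averaging over $k$, whose mean is $r\beta$, we obtain $\mathbb E|S|\ge\beta\,\mathbb E|W_r|$. ∎

**Proof of Theorem 1**

We claim that for each population,
$$\beta-\epsilon/2\le\alpha_r\,\mathbb EL(\xi_h)\le\alpha_r\beta. \tag{2}$$
The upper bound follows from Lemma 2. For the lower bound, put $Z=S/\sqrt r$, so that $\alpha_rL(\xi_h)=(\alpha_r/\sqrt r)\min(|Z|,T)$. By Hoeffding's inequality, each tail of $Z-\mathbb EZ$ beyond $t$ has probability at most $e^{-t^2/2}$.

If $|\mathbb EZ|\le T/2$, clipping lowers $\alpha_r\mathbb E|\xi_h|$ by at most
$$\sqrt2\int_{T/2}^\infty2e^{-t^2/2}\,dt\le e^{-T^2/8}\le\epsilon/2,$$
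and Lemma 2 applies. Otherwise $|\mathbb EZ|>4$, so $|Z|\ge2$ with probability at least $1/2$. In that case $\alpha_r\mathbb EL(\xi_h)\ge1\ge\beta$. This proves (2).

Average (2) over the populations, and apply Lemma 1 to $\alpha_rL$ with $B=\sqrt2\,T$ and $\eta=\epsilon/4$. For every $h\in\mathcal H$,
$$\mathrm{er}_\Pi(\hat h)\le\alpha_r\mathbb EL(\xi_{\hat h})+\epsilon/2\le\alpha_r\mathbb EL(\xi_h)+\epsilon\le\alpha_r\,\mathrm{er}_\Pi(h)+\epsilon .$$
For the unclipped loss, use Lemma 2 directly and take $B=\sqrt{2r}$. ∎

### 11.2 Appendix of Section 6

For a table with parameters $(a,b,c)$, let
$$\Phi=(1+a\sigma+b\tau+c\sigma\tau)^r=\mathbb E\prod_{i=1}^r(1+\sigma x_i)(1+\tau y_i).$$
Let $F_\Pi(\sigma,\tau)$ be the average of $\Phi$ over $\Pi$. If $H$ counts the positive $x_i$, the product equals $(1+\sigma)^H(1-\sigma)^{r-H}(1+\tau)^Y(1-\tau)^{r-Y}$. These polynomials are linearly independent, so $F_\Pi$ determines the law of $(H,Y)$. Given $(H,Y)$, the positions of the positive $x_i$ are uniform. Therefore
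$$\Pi\text{ is ambiguous}\iff F_\Pi\text{ is even in }\tau. \tag{3}$$

We may use continuous mixtures of tables in bounding $\beta_r$. By Carathéodory's theorem, some finite mixture has the same $F_\Pi$ and the same $\beta(\Pi)$.

**Proof of Theorem 2**

If $\Pi$ is ambiguous, $\mathbb E|\xi_{h_+}|$ is the same under $\Pi$ and $\Pi^*$. Lemma 2 then gives $(1-\beta(\Pi))/\alpha_r\le\beta(\Pi)$, so $\beta_r\ge1/(\alpha_r+1)$. The statement about $r+1$ populations is Lemma 4 below with $\rho=(2r)^{-1/2}$. It remains to prove the asymptotic upper bound.

*Step 1: undetectable signed measures.* Write $\ell=1+a\sigma+b\tau+c\sigma\tau$ and $\mathcal E=a\partial_a+b\partial_b+c\partial_c$. Since $\mathcal E\ell=\ell-1$, both sides of (1) equal $r(r-1)\sigma\tau\ell^{r-2}$ when $\Phi=\ell^r$. Change variables by
$$a=\frac{v+u}{\sqrt r},\qquad b=\frac{v-u}{\sqrt r},\qquad c=1-2\beta .$$
The four entries of the table become $\frac12(\beta\pm u/\sqrt r)$ and $\frac12(1-\beta\pm v/\sqrt r)$. The table is valid when $|u|\le\sqrt r\beta$ and $|v|\le\sqrt r(1-\beta)$, and $h_+$ has error $\beta$ on it. Mirroring is the map $(u,v,\beta)\mapsto(v,u,1-\beta)$.

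In these variables $\mathcal E=u\partial_u+v\partial_v+(\beta-\frac12)\partial_\beta$, and (1) reads
$$\tfrac12(\Phi_{uu}-\Phi_{vv})-\Phi_\beta+\tfrac1r(1+\mathcal E)\Phi_\beta=0 .$$
The adjoint of $\mathcal E$ is $-\mathcal E-3$. Hence, for any smooth compactly supported $\Psi$, integration by parts shows that
$$\nu=\Psi_\beta+\tfrac12(\Psi_{uu}-\Psi_{vv})+\tfrac1r\,\partial_\beta(2+\mathcal E)\Psi \tag{4}$$
satisfies $\int\Phi\nu=0$ for all $\sigma,\tau$.

Suppose that $\Psi$ is supported on valid tables and is invariant under mirroring. Then $\nu$ changes sign under mirroring, so its negative part $\nu^-$ is the mirror of its positive part $\nu^+$. If $\nu\neq0$, the mixture $\Pi$ with density proportional to $\nu^+$ is ambiguous by (3).

*Step 2: the choice of $\Psi$.* Fix $0<\kappa\le1/2$. Constants in the rest of this proof may depend on $\kappa$, but not on $r$. Let $\varphi_s$ be the centered normal density of variance $s$, and put
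$$\psi(u,v,\beta)=\varphi_{1+\kappa-\beta}(u)\,\varphi_{\kappa+\beta}(v).$$
The heat equation gives
$$\psi_\beta+\tfrac12(\psi_{uu}-\psi_{vv})=0. \tag{5}$$
For $0\le\beta\le1$, every derivative of $\psi$ of order at most two, multiplied by $1+|u|+|v|$, is bounded in absolute value by $CG$, where $G=e^{-(u^2+v^2)/4}$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\kappa,\infty)$. Write $\langle u\rangle=\sqrt{u^2+\kappa^2}$, and define
$$\Psi=\psi\cdot\chi\big(\sqrt r\beta-\langle u\rangle\big)\cdot\chi\big(\sqrt r(1-\beta)-\langle v\rangle\big),$$
extended by zero outside $0<\beta<1$. This function is smooth, supported on valid tables, and invariant under mirroring.

*Step 3: locating the mass of $\nu$.* Consider the half $V=\{0\le\beta\le1/2\}$. Everywhere $|\nu|\le CrG$, so the region where $\max(|u|,|v|)>\sqrt r/4$ contributes $O(1/r)$ to $\int|\nu|$.

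On the rest of $V$, for large $r$, the second cutoff is identically $1$. Put $z=\sqrt r\beta-\langle u\rangle$. By (4) and (5),
$$\nu=\sqrt r\,\psi\,\chi'(z)+R,\qquad |R|\le CG\big(\chi'(z)+|\chi''(z)|+1/r\big). \tag{6}$$
Here we used that two $\beta$-derivatives of the cutoff produce a factor $r$, which the coefficient $1/r$ in (4) cancels. Thus only the layer $0\le z\le\kappa$ contributes more than $O(1/r)$.

On this layer, use the variables $(u,v,z)$, so that $d\beta=dz/\sqrt r$. The function $\nu/\sqrt r$ converges pointwise to the probability density $\psi(u,v,0)\chi'(z)$, and is dominated by $CG$. Also $\sqrt r\beta\le|u|+2\kappa$. It follows that
$$\int_V\nu^+\to1,\qquad\limsup_{r\to\infty}\sqrt r\int_V\beta\,\nu^+\le\sqrt{2(1+\kappa)/\pi}+2\kappa. \tag{7}$$
We further claim that
$$\sqrt r\int_V\nu^-\to0. \tag{8}$$
The contribution of the layer to (8) is $\int\nu^-\,du\,dv\,dz$, and $\nu^-\le|R|\le CG$. Fix $(u,v,z)$. If $\chi'(z)>0$, then (6) is positive for all large $r$. If $\chi'(z)=0$, then $\chi''(z)=0$ because $\chi'\ge0$, and so $\nu^-\le CG/r$. Dominated convergence proves (8).

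By mirroring, the mass of $\nu^+$ outside $V$ equals $\int_V\nu^-=o(1/\sqrt r)$. Together with (7), this gives
$$\limsup_{r\to\infty}\sqrt r\,\beta_r\le\sqrt{2(1+\kappa)/\pi}+2\kappa .$$
Letting $\kappa\to0$ completes the proof. ∎

**An explicit ambiguous mixture**

Fix $0<\rho\le1/2$, and choose $\phi$ with $\cos^2\phi=\rho$. For an angle $\theta$, define a nonnegative measure on $\{-1,1\}^2$ by
$$Q_\theta(x,y)=\tfrac14\big(1+\cos(\theta+\phi(x-y))\big).$$
Its total mass is $f(\theta)=1+\rho\cos\theta$. Write $\operatorname{av}$ for the average over $\theta\in[-\pi,\pi]$, and put $I=\operatorname{av}f^r$. Let $\Pi_\rho$ select the population $Q_\theta/f(\theta)$ with density proportional to $f(\theta)^r$. A fully labeled bag then has law $\operatorname{av}Q_\theta^{\otimes r}/I$.

**Lemma 4.** For $r\ge2$, the mixture $\Pi_\rho$ is ambiguous, $\beta(\Pi_\rho)<1/2$, and $\beta(\Pi_\rho)\le\rho+1/(2r\rho)$. A mixture of $r+1$ populations generates the same fully labeled bags.

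**Proof**

The measure $Q_\theta^{\otimes r}$ is a trigonometric polynomial of degree $r$ in $\theta$. Its average therefore equals its average over $r+1$ equally spaced angles. This proves the last statement.

For real $\sigma,\tau$, let $U=\cos\phi+i\sigma\sin\phi$ and $V=\cos\phi+i\tau\sin\phi$. Then
$$\sum_{x,y}(1+\sigma x)(1+\tau y)Q_\theta(x,y)=1+\mathrm{Re}\big(e^{i\theta}U\overline V\big).$$
The average of its $r$-th power depends only on $|U||V|$, which is even in $\tau$. By (3), $\Pi_\rho$ is ambiguous.

Next, $Q_\theta(x\ne y)=\frac12(1-\cos\theta)+\rho\cos\theta$. Hence
$$1-2\beta(\Pi_\rho)=(1-\rho)\operatorname{av}(f^{r-1}\cos\theta)/I,$$
which is positive by the binomial expansion of $f^{r-1}$.

Since $\cos\theta\le f(\theta)$, the remaining bound follows from
$$\operatorname{av}\big((1-\cos\theta)f^{r-1}\big)\le I/(r\rho). \tag{9}$$
To prove (9), put $g=1+\cos\theta$ and $J_k=\operatorname{av}g^k=2^{-k}\binom{2k}k$. We have
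$$\operatorname{av}\big((2-g)g^k\big)=\frac{J_k}{k+1}\le\frac{J_{k+1}}{k+1}.$$
Expanding $f=(1-\rho)+\rho g$ bounds the left side of (9) by
$$\frac1{r\rho}\sum_{k=0}^{r-1}\binom r{k+1}(1-\rho)^{r-1-k}\rho^{k+1}J_{k+1}\le\frac I{r\rho}.\qquad∎$$

### 11.3 Appendix of Section 7.1

**Proof of Theorem 3(a)**

Use the notation of Section 11.1 for one population. Put $\bar e=\mathbb Ee_1$ and $V=\mathrm{Var}\,S=r(\beta-\bar e^2)$.

Suppose first that some $r\mu_j$ is an integer nearest to $\mathbb ES$. Since $S$ is an integer, $|r\mu_j-\mathbb ES|\le|S-\mathbb ES|$ always. Thus $\mathbb E(S-r\mu_j)^2\le2V$, and
$$\mathbb EL_\mu(\xi_h)\le M\beta+2M^2\beta\le3M^2\beta. \tag{10}$$

We next show that for every choice of $\mu$,
$$\mathbb EL_\mu(\xi_h)\ge\beta/64. \tag{11}$$
If $\bar e^2\ge\beta/2$, then $\mathbb E|\xi_h|\ge|\bar e|\ge\beta/2$, which suffices. Otherwise $V>r\beta/2$, and there are two cases.

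Suppose that $V\le64M^2$. The variable $X=S-\mathbb ES$ satisfies $\mathbb EX^4\le3V^2+4V$. By Hölder's inequality,
$$2\,\mathbb E|S|\ge\mathbb E|X|\ge\frac V{\sqrt{3V+4}}\ge\frac V{14M}.$$
Hence $M\,\mathbb E|\xi_h|\ge\beta/56$.

Suppose that $V>64M^2$. The Berry–Esseen inequality for *iid* summands holds with constant $1/2$ [21]. As $|e_i-\bar e|\le2$, it places the distribution function of $X/\sqrt V$ within $1/\sqrt V$ of the standard normal one. The probability that $S$ is within distance less than $\sqrt V/(4M)$ of some $r\mu_j$ is therefore at most
$$M\Big(\frac1{2M\sqrt{2\pi}}+\frac2{\sqrt V}\Big)<\frac12 .$$
Outside this event, the second term of $L_\mu$ is at least $V/(16r)\ge\beta/32$. This proves (11).

For any $h\in\mathcal H$, assigning one offset to each population makes (10) hold for all populations at once. Apply Lemma 1 with $K=(2r+1)^M$, $B=M+1$ and $\eta=\epsilon/128$. Averaging (10) and (11) over the mixture gives
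$$\mathrm{er}_\Pi(\hat h)\le64\big(3M^2\,\mathrm{opt}+2\eta\big)=192M^2\,\mathrm{opt}+\epsilon.\qquad∎$$

**Proof of Theorem 3(b)**

Let $L=\ln(50mM^2)$ and $\rho=\max\big((2r)^{-1/2},25L^2/M^2\big)$. If $\rho>1/2$, the uniform table proves the claim, since every classifier has error $1/2$ on it. Otherwise $r\ge2$, and we approximate $\Pi_\rho$ by a mixture of at most $M$ populations.

*Step 1: discretization.* We use the contour shift from the usual analysis of the trapezoidal rule. Write $Q_\theta^{\otimes r}=\sum_k\Lambda_ke^{ik\theta}$. For real $t,s$ we have $|1+\cos(t-is)|=\cosh s+\cos t$. Since $f\ge1/2$,
$$\|Q_{\theta-is}\|_1=f(\theta)+\cosh s-1\le f(\theta)(2\cosh s-1)\le f(\theta)e^{s^2}.$$
Shifting the contour in the formula for $\Lambda_k$ gives $\|\Lambda_k\|_1\le Ie^{-ks+rs^2}$. With $s=k/(2r)$, this is $Ie^{-k^2/(4r)}$.

Let $N=\lceil2\sqrt{rL}\rceil\le3\sqrt{rL}$, and take the angles $\theta_j=2\pi j/N$ for $-N/2<j\le N/2$. Then
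$$\Big\|\frac1N\sum_jQ_{\theta_j}^{\otimes r}-\Lambda_0\Big\|_1\le2I\sum_{l\ge1}e^{-l^2L}\le4Ie^{-L}.$$
So the mixture on these angles, with probabilities proportional to $f(\theta_j)^r$, generates fully labeled bags within total variation distance $4e^{-L}$ of those of $\Pi_\rho$.

*Step 2: truncation.* Let $j'$ be $j/2$ rounded toward zero. For $|\theta|\le\pi$, concavity of the sine gives
$$\cos(\theta/2)-\cos\theta=2\sin(3\theta/4)\sin(\theta/4)\ge\theta^2/\pi^2 .$$
Therefore $f(\theta_j)^r\le f(\theta_{j'})^r\exp\big(-r\rho\theta_j^2/(2\pi^2)\big)$. The map $j\mapsto j'$ is at most three-to-one, so the angles with $|\theta_j|>\pi\sqrt{2L/(r\rho)}$ have total probability at most $3e^{-L}$. Delete them and renormalize to obtain $\Pi$. The number of populations left is at most
$$1+N\sqrt{2L/(r\rho)}\le5L/\sqrt\rho\le M .$$

*Step 3: conclusion.* Fully labeled bags from $\Pi$ and $\Pi_\rho$ are within distance $7e^{-L}$. By Lemma 4, $\beta(\Pi)\le2\rho+7e^{-L}\le3\rho$. Since $\Pi_\rho$ is ambiguous, the training sets under $\Pi$ and $\Pi^*$ are within distance $14me^{-L}<1/3$. Lemma 3 finishes the proof. ∎

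### 11.4 Appendix of Section 7.2

We begin with two elementary lemmas.

**Lemma 5.** Let $N_1,\dots,N_K$ be real trigonometric polynomials in $(\omega,t)$, of degree at most $D$ in each variable, and let $0<\Omega,\Theta\le1$. There is a point of $[0,\Omega]\times[0,\Theta]$ at which, for all $k$,
$$|N_k|\ge c_{K,D}\,\Omega\Theta\,|\partial_\omega\partial_tN_k(0,0)|,$$
where $c_{K,D}>0$ depends only on $K$ and $D$.

**Proof**

Discard any $N_k$ that is identically zero. Substitute $\tan(\omega/2)=u\tan(\Omega/2)$ and $\tan(t/2)=v\tan(\Theta/2)$, with $u,v\in[0,1]$. Then
$$p_k=N_k\big/\big(\cos(\omega/2)\cos(t/2)\big)^{2D}$$
is a polynomial of degree at most $2D$ in each of $u,v$. Its $uv$ coefficient is $4\tan(\Omega/2)\tan(\Theta/2)\,\partial_\omega\partial_tN_k(0,0)$, and $4\tan(\Omega/2)\tan(\Theta/2)\ge\Omega\Theta$.

Consider $K$-tuples of polynomials of this degree, each normalized so that its largest coefficient has modulus $1$. On this compact set, $\max_{[0,1]^2}\min_k|p_k|$ is continuous. It is positive because a product of nonzero polynomials is nonzero. It therefore has a positive minimum. Undoing the normalization proves the lemma, as both cosines are at least $\cos(1/2)$. ∎

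**Lemma 6.** Let $\zeta_1,\dots,\zeta_n$ be complex numbers of modulus at most $2$, split into two groups at distance at least $\Delta\in(0,1]$. There is a polynomial of degree at most $n-1$ that equals $1$ on the first group and $0$ on the second, with coefficients bounded by $C_n\Delta^{-(n-1)}$.

**Proof**

Remove repeated points and use Newton's interpolation formula. A divided difference of positive order vanishes if all its points are in one group. Otherwise, it can be computed by the usual recursion with one point from each group in the denominator. By induction, a divided difference of order $k$ has modulus at most $(2/\Delta)^k$. ∎

Now fix $h$, and write $p=\mathbf 1[h(x)=1]$ and $q=\mathbf 1[y=1]$. Each population induces a distribution of $(p,q)$. We use the observable statistics
$$Z_0=\frac{H+Y}r-\frac{2HY}{r^2},\qquad Z_{k,\omega,t}=\exp\big(i\omega(p_1+\dots+p_k)+itY\big), \tag{12}$$
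for $0\le k\le r$ and $\omega,t\in[0,1]$.

**Lemma 7.** Let $r\ge2M-1$ and $0<\epsilon\le1$. Consider two mixtures, each of at most $M$ distributions of $(p,q)$. If their expectations of every statistic in (12) differ by at most $\epsilon^{2M}$, then their probabilities of $p\ne q$ differ by at most $C_M\epsilon$.

**Proof**

Put $n=2M$. List the components of both mixtures together, negate the weights of the second, and pad with zero weights if necessary. This gives weights $w_1,\dots,w_n$ with $\sum_jw_j=0$ and $\sum_j|w_j|\le2$. For component $j$, define
$$A_j(t)=\mathbb E_je^{itq},\qquad B_j(\omega,t)=\mathbb E_je^{i\omega p+itq},\qquad\gamma_j=\mathrm{Cov}_j(p,q).$$
The assumption gives
$$\Big|\sum_jw_jA_j(t)^{r-k}B_j(\omega,t)^k\Big|\le\epsilon^n\qquad(0\le k\le r). \tag{13}$$
A direct computation shows that $\mathbb P_j(p\ne q)=\mathbb E_jZ_0-2(1-1/r)\gamma_j$. It therefore suffices to prove $|\sum_jw_j\gamma_j|\le C_M\epsilon$.

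Order the components so that $\gamma_1\le\dots\le\gamma_n$. Fix $J<n$, and put
$$g=\gamma_{J+1}-\gamma_J,\qquad G(t)=\sum_{j\le J}w_jA_j(t)^r .$$
By summation by parts, it is enough to show that $g|G(0)|\le C_M\epsilon$. We may assume that $g\ge\epsilon$. Note also that $g\le1/2$.

*Step 1: separating the two groups.* Let $\Omega=1/(2\sqrt r)$ and $\Theta=\epsilon^{1/n}\Omega/n^2$. For $j\le J<k$ and $1\le l\le n^2$, define
$$N_{jkl}(\omega,t)=|B_j(\omega,lt)A_k(lt)|^2-|B_k(\omega,lt)A_j(lt)|^2 .$$
If $(p',q')$ is an independent copy of $(p,q)$, then
$$|B_j(\omega,t)|^2=\mathbb E_j\cos\big(\omega(p-p')+t(q-q')\big). \tag{14}$$
At the origin, this function has zero gradient and mixed derivative $-2\gamma_j$. Hence $\partial_\omega\partial_tN_{jkl}(0,0)=2l(\gamma_k-\gamma_j)\ge2g$. By Lemma 5, we can fix a point $(\omega,t)\in[0,\Omega]\times[0,\Theta]$ at which all these polynomials satisfy
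$$|N_{jkl}|\ge c_M\,g\,\epsilon^{1/n}/r .$$

*Step 2: bounding $G(lt)$.* Fix $l$, and evaluate each $A_j$ at $lt$ and each $B_j$ at $(\omega,lt)$. Since $\omega+lt\le1/\sqrt r$, equation (14) shows that $|A_j|^2$ and $|B_j|^2$ lie in $[1-\frac1{2r},1]$.

Let $s=\lfloor r/(n-1)\rfloor$. The assumption $r\ge n-1$ gives $s\ge r/(2n)$. Put $\zeta_j=(B_j/A_j)^s$. On the interval $[1-\frac1{2r},(1-\frac1{2r})^{-1}]$, the function $x^{s/2}$ is at most $2$ and has derivative at least $s/4$. Thus $|\zeta_j|\le2$, and for $j\le J<k$,
$$|\zeta_j-\zeta_k|\ge\frac s4\,\Big||B_j/A_j|^2-|B_k/A_k|^2\Big|\ge\frac s4|N_{jkl}|\ge c_M\,g\,\epsilon^{1/n}.$$
Let $\sum_{k=0}^{n-1}\pi_kz^k$ be the polynomial from Lemma 6 for the groups $j\le J$ and $j>J$. Then
$$G(lt)=\sum_{k=0}^{n-1}\pi_k\sum_{j=1}^nw_jA_j^{r-sk}B_j^{sk}.$$
Since $sk\le r$, inequality (13) applies and yields
$$|G(lt)|\le C_M\big(g\epsilon^{1/n}\big)^{-(n-1)}\epsilon^n\le C_M(\epsilon/g)^{n-1}\le C_M\,\epsilon/g. \tag{15}$$

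*Step 3: extrapolating to zero.* Expand
$$\prod_{k=1}^n\big(1-e^{-it\,\mathbb E_kY}z\big)^n=1+\sum_{l=1}^{n^2}\lambda_lz^l,\qquad\text{where }\sum_l|\lambda_l|\le2^{n^2}.$$
Substitute $z=e^{itY}$ and take the expectation under component $j$. Using the factor with $k=j$ and Hoeffding's inequality, we obtain
$$\Big|1+\sum_l\lambda_lA_j(lt)^r\Big|\le2^{n^2}t^n\,\mathbb E_j|Y-\mathbb E_jY|^n\le C_M(t\sqrt r)^n\le C_M\epsilon .$$
Summing with weights $w_j$ over $j\le J$ gives $|G(0)+\sum_l\lambda_lG(lt)|\le C_M\epsilon$. By (15), $g|G(0)|\le C_M\epsilon$. ∎

**Proof of Theorem 4(a)**

Let $\eta=\frac12(\epsilon/(2C_M))^{2M}$, with $C_M\ge1$ as in Lemma 7. The statistics $Z_{k,\omega,t}$ are $r$-Lipschitz in each of $\omega$ and $t$. Apply Lemma 1, with accuracy $\eta/4$, to $Z_0$ and to the real and imaginary parts of $Z_{k,\omega,t}$ on a grid of mesh $\eta/(8r)$. This involves $O(r^3/\eta^2)$ functions. With the stated number of bags and probability at least $1-\delta$, all statistics in (12) have empirical means within $\eta$ of their expectations, for all $h\in\mathcal H$.

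For each labeling of the sample by some $h\in\mathcal H$, the learner chooses a mixture of at most $M$ distributions of $(p,q)$ whose expectations are within $\eta$ of these empirical means. On the event above, such a mixture exists because the true one qualifies. By Lemma 7, its probability of $p\ne q$ is within $\epsilon/2$ of $\mathrm{er}_\Pi(h)$. A hypothesis that minimizes this estimate has error at most $\mathrm{opt}+\epsilon$. ∎

For the two lower bounds, we use the tables
$$P_T(x,y)=\tfrac14\big(1+\lambda T(x-y)+\lambda^2xy\big), \tag{16}$$
where $\lambda>0$ is fixed and $T$ is random. They are valid when $2\lambda|T|+\lambda^2\le1$. Every such mixture has $\beta(\Pi)=(1-\lambda^2)/2$ and
$$F_\Pi=\mathbb E(A+TB)^r,\qquad A=1+\lambda^2\sigma\tau,\quad B=\lambda(\sigma-\tau).$$
The key identity is
$$A^2+B^2=(1+\lambda^2\sigma^2)(1+\lambda^2\tau^2), \tag{17}$$
whose right side is even in $\tau$.

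**Proof of Theorem 4(c)**

By Lemma 3, it suffices to find an ambiguous mixture with $\beta(\Pi)<1/2$. For $2\le r\le M-1$, Theorem 2 provides one.

Let $r$ be even, and suppose that $n=r/2+1\le M$. Put $\theta_j=-\pi/2+\pi(j-\frac12)/n$ for $1\le j\le n$. The function $(A\cos\theta+B\sin\theta)^r$ involves only the frequencies $e^{2il\theta}$ with $|l|<n$. Its average over the $\theta_j$ therefore equals its average over the circle, which is a constant times $(A^2+B^2)^{r/2}$.

Let $T=\tan\theta_j$ with probability proportional to $\cos^r\theta_j$, and take $\lambda$ small enough for (16) to be valid. Then $F_\Pi=(A^2+B^2)^{r/2}$. By (17) and (3), $\Pi$ is ambiguous. ∎

**Proof of Theorem 4(b)**

*Step 1: the mixture.* The probability density proportional to $(1+t^2)^{-(r+2)/2}$ has finite moments up to order $r$. Its odd moments vanish, and the beta integral gives its moment of order $2l\le r$ as
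$$\prod_{j=1}^l\frac{2j-1}{r+1-2j}=\binom{r/2}l\Big/\binom r{2l}.$$
Since $2M-1\le r$, Gauss quadrature gives a random variable $T$ with $M$ values that has the same moments up to order $2M-1$.

The quadrature nodes are the roots of an orthogonal polynomial, and they depend continuously on these moments. As $r\to\infty$, the corresponding moments of $\sqrt r\,T$ converge to the standard normal ones. Hence $|T|\le t_M/\sqrt r$ for all $r\ge2M-1$, with $t_M$ depending only on $M$.

Use this $T$ in (16), with $\lambda^2=4\epsilon$. The tables are valid for $\epsilon\le c_M$, and $\mathrm{opt}=\frac12-2\epsilon$. By the moment formula, $F_\Pi$ agrees with the power series of $(A^2+B^2)^{r/2}$ in all terms of total degree below $2M$. By (17), $F_\Pi$ and $F_{\Pi^*}$ agree in all those terms.

*Step 2: Fourier weights.* Replace $Y$ by a uniformly permuted copy $y'$ of the label vector, which carries the same information. Let $D$ and $D^*$ be the densities of $(x,y')$ under $\Pi$ and $\Pi^*$, relative to the uniform measure on $\{-1,1\}^{2r}$. Norms, expectations and probabilities below refer to this measure.

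The density $D$ is invariant under separate permutations of $x$ and $y'$. Let $F_{kl}$ be the coefficient of $\sigma^k\tau^l$ in $F_\Pi$. The squared Fourier coefficients of $D$ that involve $k$ attributes and $l$ labels therefore sum to
$$F_{kl}^2\Big/\Big(\binom rk\binom rl\Big).$$
Put $N=k+l\ge1$ and $\varrho=\sqrt{N/r}$. Then
$$|F_{kl}|\le\lambda^N\varrho^{-N}\big(1+2t_M\varrho/\sqrt r+\varrho^2\big)^r\le\lambda^N(r/N)^{N/2}e^{(2t_M+1)N},$$
while $\binom rk\binom rl\ge(r/N)^N$. So the total Fourier weight $W_N$ of $D$ at degree $N$ is at most $(C_M\epsilon)^N$. The same holds for $D^*$.

*Step 3: testing.* By Step 1, $D-D^*$ has no Fourier weight below degree $2M$. For $\epsilon\le c_M$, it follows that $\|D-D^*\|_2^2\le C_M\epsilon^{2M}$. Bonami's hypercontractive inequality [22] gives
$$\|D-1\|_{4M}^2\le\sum_{N\ge1}(4M-1)^NW_N\le C_M\epsilon .$$
By Markov's inequality, $\mathbb P(D<1/2)\le C_M\epsilon^{2M}$. Splitting according to this event,
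$$\mathbb E\big(\sqrt D-\sqrt{D^*}\big)^2\le2\|D-D^*\|_2^2+\|D-D^*\|_2\,\mathbb P(D<1/2)^{1/2}\le C_M\epsilon^{2M}.$$
The squared Hellinger distance is subadditive over independent bags. The two training sets are therefore within total variation distance $(C_Mm\epsilon^{2M})^{1/2}$.

If $m<c_M\epsilon^{-2M}$, this distance is below $1/3$. By Lemma 3, under one of the two mixtures the learner has error at least $1/2>\mathrm{opt}+\epsilon$ with probability at least $1/3>\delta$. ∎
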